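# Uniqueness of Heavy-Ball trajectories for nonsmooth subanalytic convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the differential inclusion that models inertial algorithms on a nonsmooth objective in $\mathbb R^n$. Its solutions exist for convex objectives, but they need not be unique. We consider the sum of a function with locally Lipschitz gradient and a real-valued convex function, both subanalytic, with an analytic friction coefficient. If the objective is bounded below, we prove that every initial state gives exactly one global trajectory, which is piecewise analytic with finitely many pieces in bounded time. The same holds for the friction $b/t$ started from rest. This covers the LASSO, total variation and nuclear norm problems without any nondegeneracy assumption, and it identifies the small step limit of FISTA and of proximal Heavy Ball schemes. Under a closed convex subanalytic constraint, existence and uniqueness persist once an impact law is prescribed.

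**Key-words** Heavy Ball method, differential inclusion, shock solution, uniqueness, Lyapunov function, subanalytic function.

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be differentiable, let $h:\mathbb R^n\to\mathbb R$ be convex, and let $\iota_C$ be the indicator function of a closed convex set $C$. Consider the problem
$$\min_{x\in\mathbb R^n}F(x),\qquad F=f+\psi,\qquad \psi=h+\iota_C. \tag{1}$$
Inertial algorithms for (1), such as the Heavy Ball method [22] and FISTA [5], are commonly designed and analyzed through the inclusion
$$\ddot x(t)+\alpha(t)\dot x(t)+\nabla f(x(t))+\partial\psi(x(t))\ni g(t). \tag{2}$$
The friction $\alpha$ is constant for the Heavy Ball method and equals $b/t$ for FISTA [24]. The term $g$ is a perturbation.

Aujol, Dossal and Rondepierre [3] obtained optimal decay rates for the Heavy Ball dynamics on quasi-strongly convex functions, and derived from them a fast scheme for strongly convex composite problems. Faster schemes have since been found [25]. The model itself is less well understood. In the nonsmooth case, the trajectories of [1, 3] are limits of subsequences of regularized trajectories. Even for the LASSO, [3, Corollary 2] states a rate for *some* solution. This leaves three questions.

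1. Does the initial state determine the trajectory, in particular when the motion starts from rest?
2. Can a trajectory switch infinitely often in finite time between the smooth pieces of $F$?
3. Do the algorithms have a limit when their step tends to zero?

For the gradient flow, uniqueness follows from the monotonicity of $\partial\psi$. This argument fails for second-order dynamics. Schatzman [23] showed that a particle pressed against a wall by a smooth force may either stay at rest or start to bounce. The table summarizes the positive results.

| Hypotheses | References | Conclusion |
|---|---|---|
| Convex potential or convex constraints | [23, 19, 2, 1] | Existence |
| Force of bounded variation | Bouchut [7] | Well-posed transport equation, hence a flow defined almost everywhere |
| Linear system of relative degree two with one sign nonlinearity | Pogromsky et al. [21] | Uniqueness |
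| Analytic data, one smooth constraint | Percivale [20] | Uniqueness for elastic shocks |
| Analytic data, constraints with independent gradients | Ballard [4] | Uniqueness for a given impact law |
| Subanalytic data, see $(\mathcal H)$ below | Theorem 2 | Uniqueness, for a given impact law if $C\ne\mathbb R^n$ |

An almost everywhere statement does not answer the first question, since states at rest form a null set. The closest earlier result is Ballard's theorem. It allows nonconvex constraint sets, which we do not, but it needs analytic forces and independent active constraints. It does not apply to a nonsmooth potential, to the semidefinite cone, or to a degenerate polyhedron.

We answer the three questions for subanalytic objectives, a standard class in nonsmooth optimization [6]. Theorem 1 shows that the position and the outgoing velocity always determine the motion for a short time, whatever the singularity of $\psi$. Global existence and uniqueness follow (Theorem 2). Solutions that lose no energy in shocks switch only finitely many times on a bounded interval (Theorem 3). Finally, for real-valued objectives, the usual inertial proximal schemes converge to the unique trajectory (Theorem 4).

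As in [20, 4], we build one regular solution and compare all others with it. Those works rely on coordinates in which the constraints are flat, and no such coordinates exist here. Our main tool is a variant of the Lyapunov energy of [3], which for one choice of its parameters reads
$$F(x)-F^*+\tfrac12\|\dot x\|^2+\lambda\langle\dot x,x-x^*\rangle .$$
We replace the minimizer $x^*$ by a moving reference point, as in the relative energy method [9]. We also replace the scalar $\lambda$ by a matrix: the rate of deformation of the John ellipsoid of a sublevel set. Subanalyticity forces this matrix to have a favorable sign.

Section 2 gives the hypotheses and the geometric tools. Section 3 states the results on the inclusion, and Section 4 treats the algorithms. The proofs are in Section 5.

## 2 Preliminaries: subanalytic objectives

### 2.1 Hypotheses

A subset of $\mathbb R^n$ is *subanalytic* if it is locally the projection of a bounded semianalytic set. A function is subanalytic if its graph is. We denote the tangent and normal cones to $C$ by $T_C$ and $N_C$.

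**Hypothesis $(\mathcal H)$.**

- The function $f:\mathbb R^n\to\mathbb R$ is subanalytic and has a locally Lipschitz gradient. It need not be convex.
- The function $h:\mathbb R^n\to\mathbb R$ is convex and subanalytic. The set $C$ is nonempty, closed, convex and subanalytic.
- The map $g$ is real analytic near $[t_0,+\infty)$. Either $\alpha$ is real analytic near $[t_0,+\infty)$, or $t_0=0$ and $\alpha(t)=b/t$ with $b>0$.

An initial state $(x_0,v_0)$ is *feasible* if $x_0\in C$ and $v_0\in T_C(x_0)$. When $t_0=0$ and $\alpha(t)=b/t$, we also require $v_0=0$.

Real analytic functions and semialgebraic functions are subanalytic. Thus $f$ may be a least squares or logistic loss. The function $h$ may be an $\ell^1$ norm, a group norm, an isotropic total variation or a nuclear norm. The set $C$ may be any polyhedron or spectrahedron.

### 2.2 Definable sets and series

*Definable* means definable in the o-minimal structure $\mathbb R_{\rm an}$, which contains the semialgebraic sets and the bounded subanalytic sets. We use the following facts [10, 12].

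**(T1)** Sets described by first-order formulas involving definable sets are definable. A definable family of nonempty sets has a definable selection. For a nonempty definable set $S$, we have $\dim(\overline S\setminus S)<\dim S$.

**(T2)** A definable set splits into finitely many cells on which finitely many given definable functions are analytic. A cell has the form $\Phi(\Omega)$, where $\Omega\subset\mathbb R^d$ is open, $\Phi$ is definable and analytic, and the inverse of $\Phi$ is a coordinate projection $\Pi$. This projection keeps the first coordinate unless that coordinate is constant on the cell.

**(T3)** Up to a set of smaller dimension, a definable set of dimension $d$ is a finite union of sets $\Phi(\Omega)$ of the following kind. The set $\Omega\subset\mathbb R^d$ is open, $\Phi$ is definable and $C^3$, its inverse is a coordinate projection, and $\|D\Phi\|$ is bounded by a constant depending only on the ambient dimension [17]. One projects on the coordinates given by the largest minor of the tangent space.

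Let $\mathcal P$ be the field of germs at $0^+$ of definable functions of $t$. These germs are the convergent Puiseux series. Let $\widehat{\mathcal P}$ be the field of formal real series $\sum c_qt^q$ with rational exponents, finitely many below any bound. The least exponent of a series, or of a vector of series, is its *order*, written $\operatorname{ord}$, with $\operatorname{ord}0=+\infty$. A sequence tends to zero when its orders tend to $+\infty$. For this topology, $\widehat{\mathcal P}$ is the completion of $\mathcal P$.

**(T4)** The ordered fields $\mathbb R\subset\mathcal P\subset\widehat{\mathcal P}$ are elementary extensions for $\mathbb R_{\rm an}$ [11, Section 2].

In other words, definable sets and maps extend to these fields and satisfy the same first-order statements there. We keep the same names for the extensions. A statement about germs holds in $\mathcal P$ exactly when it holds for all small $t>0$. In particular (T1), (T3) and the mean value theorem hold for sets and maps defined with parameters in $\mathcal P$. The chain rule for definable $C^1$ maps on open sets holds in $\mathcal P$, and therefore in $\widehat{\mathcal P}$ by density.

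### 2.3 Power fields

Throughout the paper, $\theta=t\,\frac{d}{dt}$.

**Definition 1.** Fix an o-minimal structure on $\mathbb R$ and a curve $\zeta(t)$, defined for small $t>0$, whose first coordinate is $t$. Let $\mathcal K$ be the set of germs $\gamma(\zeta(t))$, with $\gamma$ definable in this structure. We call $\mathcal K$ a *power field* if:

- every nonzero element is equivalent to some $ct^q$, with $c\neq0$ and $t^q\in\mathcal K$ (we call $q$ its order);
- every element is $C^1$ and has its derivative in $\mathcal K$.

By Miller's theorem [18], the structure $\mathbb R_{\rm an}^{\mathbb R}$, obtained by adding all real powers to $\mathbb R_{\rm an}$, is o-minimal and polynomially bounded. With $\zeta(t)=t$, it gives a power field containing $\mathcal P$ and every $t^q$, $q\in\mathbb R$. A second example is built in Lemma 7.

**Lemma 1.** *Let $\mathcal K$ be a power field.*

1. *If $\gamma\in\mathcal K$ is bounded, then $\theta\gamma=O(t^\eta)$ for some $\eta>0$. For every nonzero $\gamma\in\mathcal K$, we have $\theta\gamma/\gamma=\operatorname{ord}\gamma+O(t^\eta)$ for some $\eta>0$.*
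2. *(Curve selection.) Suppose that a definable condition on $(\zeta(t),z)$ has a solution $z\in\mathbb R^m$ for arbitrarily small values of $t$. Then some $z\in\mathcal K^m$ satisfies it for all small $t$.*

*Proof.* If $\gamma$ is bounded and $\dot\gamma\sim ct^q$, then $q>-1$. This gives the first estimate, and applying it to $t^{-\operatorname{ord}\gamma}\gamma$ gives the second. For point 2, the indicator of solvability belongs to $\mathcal K$, so it is eventually constant. It remains to take a definable selection. ∎

## 3 The continuous case

### 3.1 Solutions of the differential inclusion

We use the shock solutions of [19, 1, 3], and we also allow energy to be lost in shocks.

**Definition 2.** A *dissipative solution* of (2) on an open interval $I$ is a locally Lipschitz map $x:I\to C$, with $\dot x$ locally of bounded variation, which satisfies the following two conditions.

1. The measure $U=-\ddot x-(\alpha\dot x+\nabla f(x)-g)\,dt$ satisfies
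$$\int\chi\,\langle z-x,dU\rangle\leqslant\int\chi\,\big(\psi(z)-\psi(x)\big)\,dt$$
for every continuous $z:I\to C$ and every continuous $\chi\geqslant0$ with compact support in $I$.
2. In the sense of measures,
$$d\Big(\tfrac12\|\dot x\|^2+F(x)\Big)\leqslant\big(\langle g,\dot x\rangle-\alpha\|\dot x\|^2\big)\,dt. \tag{3}$$

The solution is *conservative* if (3) is an equality. If $I=(t_0,T)$, it has *initial state* $(x_0,v_0)$ when $(x,\dot x)\to(x_0,v_0)$ as $t\downarrow t_0$.

Write the Lebesgue decomposition $U=u\,dt+\nu\,|U^s|$. Testing with constants $z$ in a countable dense subset of $C$ shows that condition 1 is equivalent to
$$u\in\partial\psi(x)\quad dt\text{-a.e.},\qquad \nu\in N_C(x)\quad |U^s|\text{-a.e.} \tag{4}$$

We will often use the following chain rule. If $x$ and $\psi\circ x$ are differentiable at $t$, then
$$(\psi\circ x)'(t)=\langle u,\dot x(t)\rangle\qquad\text{for every }u\in\partial\psi(x(t)). \tag{5}$$
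Indeed, $s\mapsto\psi(x(s))-\langle u,x(s)\rangle$ is minimal at $s=t$.

When $C=\mathbb R^n$, (4) and (5) show that the dissipative solutions are exactly the $W^{2,\infty}_{\rm loc}$ functions satisfying (2) almost everywhere, and that they are all conservative. When $C\neq\mathbb R^n$, the velocity may jump, and one has to specify how.

**Definition 3.** An *impact law* assigns to each $x\in C$ and $v\in-T_C(x)$ a vector $\mathcal I(x,v)\in T_C(x)$ such that
$$v-\mathcal I(x,v)\in N_C(x),\qquad\|\mathcal I(x,v)\|\leqslant\|v\|.$$
A solution *obeys* the law if $\dot x(t^+)=\mathcal I(x(t),\dot x(t^-))$ at every time.

The projection of $v$ on $T_C(x)$ is always an impact law. So is the specular reflection when $C$ has a nonempty interior and a $C^1$ boundary.

### 3.2 Uniqueness and structure of the trajectories

The main result is local. It uses the hypotheses on $\alpha$ and $g$ only near $t_0$.

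**Theorem 1.** *Assume $(\mathcal H)$ and let $(x_0,v_0)$ be feasible. There are $\tau>0$ and a real analytic curve $\bar x$ on $(t_0,t_0+\tau)$, with initial state $(x_0,v_0)$, which satisfies (2) at every time and has the following properties.*

1. *Every dissipative solution with initial state $(x_0,v_0)$ coincides with $\bar x$ near $t_0$.*
2. *For every subanalytic set $D\subset\mathbb R^n$, either $\bar x(t)\in D$ for all $t>t_0$ close to $t_0$, or $\bar x(t)\notin D$ for all such $t$.*

Two solutions can therefore separate only through a shock after which their velocities differ.

**Theorem 2.** *Assume $(\mathcal H)$, assume that $F$ is bounded below, and let $(x_0,v_0)$ be feasible. Let $T\in(t_0,+\infty]$, and consider solutions on $(t_0,T)$ with this initial state.*

- *If $C=\mathbb R^n$, there is exactly one solution.*
- *If $C$ has a nonempty interior and a $C^1$ boundary, there is exactly one conservative solution.*
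- *For any $C$ and any impact law, exactly one dissipative solution obeys this law.*

**Theorem 3.** *Assume $(\mathcal H)$. Let $x$ be a conservative solution on $(t_0,+\infty)$ with a feasible initial state, and let $T<+\infty$. Then $x$ is real analytic on $(t_0,T)$ outside finitely many instants. In particular it has finitely many shocks there. For every subanalytic set $D$, the set $\{t\in(t_0,T):x(t)\in D\}$ is a finite union of points and intervals.*

Taking for $D$ the set of vectors with a given sign pattern, we obtain the following.

**Corollary 1.** *Let $F(x)=\frac12\|Ax-z\|^2+\lambda\|x\|_1$, with any matrix $A$, any vector $z$ and any $\lambda\geqslant0$. For every constant $\alpha$ and every initial state, the inclusion $0\in\ddot x+\alpha\dot x+\partial F(x)$ has exactly one solution. The sign pattern of this solution changes finitely many times on each bounded interval.*

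Thus the solution in [3, Corollary 2] is the only one. The same statement holds with the nuclear norm and the rank in place of the $\ell^1$ norm and the sign pattern.

### 3.3 On the need for the hypotheses

In the three examples below, $\alpha=0$.

*Convexity of $h$ cannot be dropped.* Let $F(x)=-|x|^{3/2}$ and $g=0$. Both $x=0$ and $x=t^4/64$ are solutions starting from rest at the origin.

*An impact law is needed at corners.* Let $F=\iota_{\mathbb R_+^2}$ and $g=0$. A conservative solution that reaches the origin with velocity $(-1,-1)$ may leave with any nonnegative velocity of norm $\sqrt2$.

*Analyticity of $g$ cannot be weakened to $C^\infty$, even for a real-valued objective.* We adapt the bouncing examples of [23, 4]. Let $F(x)=\max(0,-x)$. Choose a smooth concave function $Y$ on $[0,1]$, with $Y(s)=s$ near $0$ and $Y(s)=2(1-s)$ near $1$. Set $t_k=\sum_{j>k}(j^{-2}+2^{2-j})$. On $[t_k,t_k+k^{-2}]$, define
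$$x(t)=2^{-k}k^{-2}\,Y\big(k^2(t-t_k)\big),\qquad g=\ddot x .$$
On $[t_k+k^{-2},t_{k-1}]$, take $g=0$ and continue $x$ with $\ddot x=1$. The curve returns to $0$ at time $t_{k-1}$ with velocity $2^{1-k}$, so the pieces match. All derivatives of $g$ tend to zero at $0$, and $-1\leqslant g\leqslant0$ near $0$. Hence this curve and the zero curve are both solutions starting from rest.

## 4 The discrete case

In this section $C=\mathbb R^n$, $g=0$ and $t_0=0$. For a step $s>0$ and a fixed $\gamma\in[0,1]$, consider the scheme
$$\begin{cases}
x_{k+1}=\operatorname{prox}_{s^2h}\big(x_k+sv_k-s^2\nabla f(x_k+\gamma sv_k)\big),\\
d_k=s^{-2}(x_k+sv_k-x_{k+1}),\\
v_{k+1}=\beta_kv_k-s\beta_k'd_k .
\end{cases}\tag{6}$$
We consider two choices of coefficients.

- **Constant friction $\alpha\geqslant0$:** $\beta_k=1-\alpha s+o(s)$ and $\beta'_k=1+o(1)$ as $s\to0$, uniformly in $k$.
- **Friction $b/t$:** $\beta_k=\beta_k'=k/(k+b)$, and $v_0=0$.

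The first choice contains proximal versions of the schemes of Polyak ($\gamma=0$) and Nesterov ($\gamma=1$). It also contains the composite scheme of [3, Section 4.2], for which
$$\gamma=1,\qquad\beta_k=\Big(1+\frac{3\lambda s}2\Big)^{-1},\qquad\beta_k'=\beta_k-\frac{\lambda s}{1+\lambda s},\qquad\alpha=\frac{3\lambda}2 .$$
The second choice, with $\gamma=1$, is FISTA in the form studied in [8, 24].

**Theorem 4.** *Assume $(\mathcal H)$ with $C=\mathbb R^n$ and $g=0$, and assume that $F$ is bounded below. For either choice of coefficients, let $x$ be the solution of (2) with the corresponding friction and with initial state $(x_0,v_0)$. Then, for every $T>0$,*
$$\lim_{s\to0}\ \max_{0\leqslant ks\leqslant T}\ \big(\|x_k-x(ks)\|+\|v_k-\dot x(ks)\|\big)=0 .$$

In particular, all these schemes have the same limit when they have the same friction. The proof is by compactness and gives no rate in $s$.

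## 5 Proofs

### 5.1 Reductions and sketch of the proof of Theorem 1

We take $t_0=0$. Definition 2 involves only the components of the forces along the affine hull of $C$. We may therefore work in this hull and assume that $C$ has a nonempty interior. Since the statement is local, we may also replace $C$ by its intersection with a closed ball centered at $x_0$.

The function $\psi$ is then definable and Lipschitz on the compact set $C$, and $\partial\psi=\partial h+N_C$ is nonempty on $C$. The inclusion becomes
$$\ddot x+\frac bt\dot x+G(t,x,\dot x)+\partial\psi(x)\ni0,\qquad b\geqslant0,\quad bv_0=0. \tag{7}$$
For small $t$, the map $G$ is definable, continuous, and uniformly Lipschitz in $(x,v)\in C\times\mathbb R^n$. An analytic friction is included in $G$, and in that case $b=0$.

**Sketch of proof.**

1. We introduce a relative energy and a correction adapted to the sublevel sets of $\psi$.
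2. We construct approximate solutions of arbitrarily high order, and from them a formal solution.
3. We show that every solution agrees with the formal solution to all orders.
4. We construct one exact solution that generates a power field.
5. We show that another solution cannot separate from it while remaining closer than every power of $t$.

### 5.2 A relative Lyapunov energy

A *reference pair* consists of a $C^2$ curve $\bar x$ and a $C^1$ curve $\bar u$ with $\bar u\in\partial\psi(\bar x)$. Its residual is
$$\bar r=\ddot{\bar x}+\tfrac bt\dot{\bar x}+G(t,\bar x,\dot{\bar x})+\bar u .$$
Given such a pair, define
$$\phi(t,y)=\psi(\bar x+y)-\psi(\bar x)-\langle\bar u,y\rangle,\qquad
\pi(t,y,w)=\langle w,\dot{\bar x}\rangle-\langle\dot{\bar u},y\rangle .$$
The function $\phi(t,\cdot)$ is convex and nonnegative, and it vanishes at $0$. Its subdifferential is $\partial\phi(t,y)=\partial\psi(\bar x+y)-\bar u$.

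For a dissipative solution $x$, set
$$y=x-\bar x,\qquad W=\tfrac12\|\dot y\|^2+\phi(t,y),\qquad
r=-\tfrac bt\dot y-G(t,x,\dot x)+G(t,\bar x,\dot{\bar x})-\bar r .$$

**Lemma 2.** *Let $L(t)$ be a matrix, $\ell(t)$ a vector and $\beta(t)$ a continuous function. Assume that, at every time of an open interval,*
$$t\pi(t,y,w)+\langle w,Ly+\ell\rangle\leqslant\beta\qquad\text{for all }w\in\partial\phi(t,y(t)). \tag{8}$$
*Set $Z=(Ly+\ell)/t$. Then, at every such time,*
$$W(t^+)-W(t^-)\leqslant\langle\dot y(t^+)-\dot y(t^-),Z(t)\rangle. \tag{9}$$
*On each open subinterval where $L$ and $\ell$ are $C^1$, the energy $\mathcal E=W-\langle\dot y,Z\rangle$ satisfies*
$$t\,d\mathcal E\leqslant\Big(\beta+t\langle r,\dot y-Z\rangle-\langle\dot y,L\dot y-Z+\dot Ly+\dot\ell\rangle\Big)dt. \tag{10}$$

*Proof.* Let $\widetilde U=U-\bar u\,dt$, so that $\ddot y=-\widetilde U+r\,dt$. Write
$$W=\Big(\tfrac12\|\dot x\|^2+\psi(x)\Big)-\langle\dot x,\dot{\bar x}\rangle+\tfrac12\|\dot{\bar x}\|^2-\psi(\bar x)-\langle\bar u,y\rangle .$$
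Use (3) for the first term and (5) for $\psi(\bar x)$. This gives
$$dW\leqslant\langle\widetilde U,\dot{\bar x}\rangle+\big(\langle r,\dot y\rangle-\langle\dot{\bar u},y\rangle\big)dt. \tag{11}$$
For $\nu\in N_C(x(t))$, replace $w$ by $w+\lambda\nu$ in (8) and let $\lambda\to+\infty$. We obtain $\langle\nu,\dot{\bar x}+Z\rangle\leqslant0$. Applied to the atoms in (11), this proves (9).

Where $L$ and $\ell$ are $C^1$, the function $Z$ is locally Lipschitz, and (11) yields
$$d\mathcal E\leqslant\langle\widetilde U,\dot{\bar x}+Z\rangle+\big(\langle r,\dot y-Z\rangle-\langle\dot{\bar u},y\rangle-\langle\dot y,\dot Z\rangle\big)dt .$$
By (4), the singular part of the right-hand side is nonpositive. For the absolutely continuous part, use (8) with $w=u-\bar u$, together with $t\dot Z=L\dot y-Z+\dot Ly+\dot\ell$. ∎

We now construct matrices satisfying (8). Suppose that $\bar x$ and $\bar u$ have their entries in a power field $\mathcal K$. For $E,\rho>0$, let
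$$K(t,E,\rho)=\{y:\ \phi(t,y)\leqslant E,\ \|y\|\leqslant\rho\}.$$
This set is compact and convex, contains $0$, and has a nonempty interior.

Take positive germs $E,\rho\in\mathcal K$, and let $\mathbb B$ be the unit ball. John's theorem [15] and definable selection provide a vector $y_c$, an orthogonal matrix $Q$ and numbers $\sigma_i>0$, all with entries in $\mathcal K$, such that
$$y_c+J\mathbb B\subset K(t,E,\rho)\subset y_c+nJ\mathbb B,\qquad J=Q\operatorname{diag}(\sigma_i).$$
In particular
$$\|y_c\|\leqslant\rho,\qquad\sigma_i\leqslant\rho,\qquad K(t,E,\rho)\subset2nJ\mathbb B. \tag{12}$$
Define $M=(\theta J)J^{-1}$. By Lemma 1, for some $\eta_0>0$,
$$M=(\theta Q)Q^T+Q\operatorname{diag}\Big(\frac{\theta\sigma_i}{\sigma_i}\Big)Q^T
=Q\operatorname{diag}(\operatorname{ord}\sigma_i)Q^T+O(t^{\eta_0}). \tag{13}$$
Thus $M$ is bounded and asymptotically symmetric, however thin the ellipsoid is.

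**Lemma 3.** *For small $t$, every $y\in\mathbb R^n$ and every $w\in\partial\phi(t,y)$ satisfy*
$$\phi(t,y)\leqslant\langle w,y\rangle,\qquad\|J^Tw\|\leqslant E+\langle w,y-y_c\rangle. \tag{14}$$
*Moreover, let $\lambda\geqslant1$ be a real number. For all sufficiently small $t$,*
$$t\pi(t,y,w)+\langle w,My\rangle\leqslant(\operatorname{ord}E)\,\phi(t,y)+\lambda^{-4}\big(E+\|J^Tw\|\big) \tag{15}$$
*whenever $w\in\partial\phi(t,y)$, $\phi(t,y)\leqslant\lambda^2E$ and $\|y\|\leqslant\lambda\rho$.*

*Proof.* For (14), apply the subgradient inequality at $y$ to the point $0$ and to the points of $y_c+J\mathbb B$.

Suppose that (15) fails for arbitrarily small $t$. By curve selection, it fails for all small $t$ along germs $y,w\in\mathcal K^n$ satisfying the three conditions. The chain rule (5) gives
$$\theta\big[\phi(t,y)\big]=t\pi(t,y,w)+\langle w,\theta y\rangle .$$
By convexity, $y/\lambda^2\in K(t,E,\rho)$, so $J^{-1}y$ is bounded by (12). The germ $\phi(t,y)/E$ is bounded as well. Lemma 1 then gives
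$$\theta y=My+J\,\theta(J^{-1}y),\qquad\theta(J^{-1}y)=o(1),\qquad\theta\big[\phi(t,y)\big]=(\operatorname{ord}E)\,\phi+o(E).$$
Therefore $t\pi+\langle w,My\rangle=(\operatorname{ord}E)\,\phi+o(E+\|J^Tw\|)$, which is a contradiction. ∎

### 5.3 A formal solution

Write $x=x_0+tv_0+\xi$ and $u=t^{-2}\omega$, and consider the closed set
$$\Gamma=\{(\xi,\omega)\in\mathcal P^{2n}:\ u\in\partial\psi(x)\}.$$
A point $z=(\xi,\omega)\in\Gamma$ is *admissible* if $\operatorname{ord}z>1$. Its residual, multiplied by $t^2$, is
$$\mathcal R(z)=\Lambda(\theta)\xi+\omega+t^2G(t,x,\dot x),\qquad\Lambda(p)=p(p-1+b).$$
Note that $\operatorname{ord}\mathcal R(z)>1$, and that $\Lambda(p)>0$ for $p>1$.

**Lemma 4.** *There are admissible points $z_k$ such that $p_k=\operatorname{ord}\mathcal R(z_k)$ tends to $+\infty$. The associated reference pairs $(x_k,u_k)$ converge in $\widehat{\mathcal P}^{2n}$ to a pair $(\hat x,\hat u)$ satisfying*
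$$\hat u\in\partial\psi(\hat x),\qquad\hat x''+\tfrac bt\hat x'+G(t,\hat x,\hat x')+\hat u=0. \tag{16}$$

*Proof.* **Step 1: an admissible point exists.** Take
$$\xi=-\omega=\operatorname{prox}_{t^2\psi}(x_0+tv_0)-(x_0+tv_0).$$
Since $\partial h$ is bounded on $C$, this proximal point is within $O(t^2)$ of the projection of $x_0+tv_0$ on $C$. Since $v_0\in T_C(x_0)$, we get $\xi=o(t)$.

**Step 2: comparison of admissible points.** Let $z,z'$ be admissible, with $z'-z=(\delta,\delta')$ of finite order $p$. Then
$$\mathcal R(z')-\mathcal R(z)=\Lambda(\theta)\delta+\delta'+O(t^{p+1}). \tag{17}$$
The coefficients of $t^p$ in $\delta$ and $\delta'$ are not both zero, and their scalar product is nonnegative by monotonicity of $\partial\psi$. They cannot cancel in (17), so
$$\operatorname{ord}\big(\mathcal R(z')-\mathcal R(z)\big)=\operatorname{ord}(z'-z). \tag{18}$$

**Step 3: every nonzero residual can be improved.** Suppose that $\mathcal R(z)$ has finite order $p$. One proximal step gives a point $z'=z+(\delta,\delta')\in\Gamma$ with
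$$\Lambda(p)\delta+\delta'=-\mathcal R(z).$$
By monotonicity, $\Lambda(p)^2\|\delta\|^2+\|\delta'\|^2\leqslant\|\mathcal R(z)\|^2$. Hence $\operatorname{ord}(\delta,\delta')\geqslant p$, and $z'$ is admissible. By (17),
$$\mathcal R(z')=(\Lambda(\theta)-\Lambda(p))\delta+O(t^{p+1}),$$
which has order greater than $p$.

**Step 4: the orders are unbounded.** For polynomial differential equations, a result of this kind is due to Grigoriev and Singer [13]. Let $p^*$ be the supremum of the orders of the residuals of admissible points, and suppose that $p^*<+\infty$. By Step 3 it is not attained. Call a sequence of admissible points *maximizing* if the orders of its residuals tend to $p^*$.

Among the subsets of $\Gamma$ definable over $\mathcal P$ that contain a maximizing sequence, choose one, $S$, of least dimension $d$. Then $d\geqslant1$. By (T3), after passing to a subsequence, we may assume that $S=\Phi(\Omega)$ with $\|D\Phi\|\leqslant c$ for a real constant $c$. We may also assume that the sequence $z_k=\Phi(a_k)$ has strictly increasing residual orders $p_k$. By (18), the convex sets
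$$\mathcal B_k=\{a\in\mathcal P^d:\ \operatorname{ord}(a-a_k)\geqslant p_k\}$$
are nested. Moreover, any point of $\Gamma$ within $O(t^{p_k})$ of $z_k$ is admissible and has a residual of order at least $p_k$.

We first claim that $\mathcal B_k\subset\Omega$ for large $k$. If $\mathcal B_k\not\subset\Omega$, follow a segment of $\mathcal B_k$ from $a_k$ until it first leaves $\Omega$. The limit of $\Phi$ along this segment is a point of $\overline S\setminus S\subset\Gamma$ within $O(t^{p_k})$ of $z_k$. This can happen only for finitely many $k$, because $\overline S\setminus S$ has dimension less than $d$.

For the same reason, a definable subset of $\Omega$ of dimension less than $d$ misses $\mathcal B_k$ for large $k$. Apply this to the boundaries of the sets where a definable function is positive, zero or negative. It follows that each definable function on $\Omega$ has constant sign on $\mathcal B_k$ for large $k$.

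We next use a convexity argument in the spirit of [14]. Choose $j$ such that $\mathcal B_j\subset\Omega$ and such that $\partial_i^2\gamma$ has constant sign on $\mathcal B_j$, for every $i$ and every entry $\gamma$ of $D\Phi$. For $a\in\mathcal B_j$, the function $\gamma$ is convex or concave on each coordinate segment centered at $a$ with half-length $t^{p_j}$. Since $|\gamma|\leqslant c$, we get $|\partial_i\gamma(a)|\leqslant2c\,t^{-p_j}$. Hence $D\Phi$ varies by $O(t^{p_{j+1}-p_j})$ on $\mathcal B_{j+1}$. There are therefore real matrices $A_1,A_2$ and a number $\eta\in(0,1]$ such that
$$D\Phi=\begin{pmatrix}A_1\\A_2\end{pmatrix}+O(t^\eta)\qquad\text{on }\mathcal B_{j+1}.$$

Fix $k>j$ with $p_k+\eta>p^*$. By the mean value theorem and (17), every $\delta\in\mathcal P^d$ of order at least $p_k$ satisfies
$$\mathcal R(\Phi(a_k+\delta))=\mathcal R(z_k)+\big(\Lambda(\theta)A_1+A_2\big)\delta+O(t^{p_k+\eta}). \tag{19}$$
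The series $\mathcal R(z_k)$ has finitely many exponents below $p^*$. Choose $l>k$ such that $p_l$ exceeds all of them. For $\delta=a_l-a_k$, the terms of (19) with exponent less than $p_l$ cancel.

Now remove from $\delta$ its terms of exponent at least $p_l$. The operator $\Lambda(\theta)A_1+A_2$ acts on each exponent separately, so the cancellation persists and the new residual has order at least $p^*$. This is a contradiction.

**Step 5: conclusion.** Choose admissible points $z_k$ whose residual orders tend to $+\infty$. If some residual vanishes, a constant sequence will do. By (18), the sequence is Cauchy. Its limit satisfies (16), because the graph of $\partial\psi$ is closed and because $G$ and differentiation are continuous. ∎

For the rest of the proof of Theorem 1, $(x_k,u_k)$ denotes the pairs of Lemma 4. Their residuals have order $p_k-2$, and
$$x_k\to x_0,\qquad\dot x_k\to v_0,\qquad u_k=o(1/t)\qquad\text{as }t\to0 .$$

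### 5.4 Stability at every finite order

**Lemma 5.** *Take $(x_k,u_k)$ as reference pair. Let $e$ be a real number with $0\leqslant e<2p_k-2$, and set $p=1+e/2$. There are $\eta\in(0,1/4]$ and $t_1,c>0$ with the following property. Suppose that a dissipative solution satisfies*
$$W(t)\leqslant t^{e-2\eta},\qquad\|y(t)\|\leqslant t^{p-\eta} \tag{20}$$
*on an open interval contained in $(0,t_1)$. Then, for all $s<t$ in this interval,*
$$W(t^-)\leqslant(t/s)^{e/2}\,W(s^+)+c\,t^{e+2\eta}. \tag{21}$$

*Proof.* We work in the power field of $\mathbb R_{\rm an}^{\mathbb R}$, with $E=t^e$ and $\rho=t^p$.

The assertion containing (15) becomes stronger as $\lambda$ increases. For small $t$, let $\lambda^*(t)$ be the supremum of the $\lambda\in[1,1/t]$ for which it holds at time $t$. This germ belongs to the power field, and it tends to infinity by Lemma 3. Hence we may take $\lambda=t^{-\eta}$ in (15), for every sufficiently small $\eta>0$.

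Set
$$L=M-(p+t^{4\eta})\mathrm{Id},\qquad\ell=t^{4\eta}y_c .$$
Under (20), inequalities (14) and (15) give, for every $w\in\partial\phi(t,y)$,
$$t\pi+\langle w,Ly+\ell\rangle\leqslant(e-p)\phi+2t^{e+4\eta}\leqslant\tfrac e2\phi+2t^{e+4\eta}.$$
This is (8), with $\beta$ equal to the last expression.

By (12), the numbers $m_i=\operatorname{ord}\sigma_i-p$ are nonnegative. Decrease $\eta$ so that the following conditions hold:

- $4\eta\leqslant\min(1,\eta_0)$;
- $\theta M=O(t^{4\eta})$;
- every nonzero $m_i$ is at least $5\eta$;
- $t\bar r=O(t^{e/2+3\eta})$.

Then (13) gives
$$L=Q\operatorname{diag}(m_i)Q^T+O(t^{4\eta}),\qquad\theta L=O(t^{4\eta}).$$

The leading part of $L$ is positive semidefinite, and it acts only in the directions where $y$ is especially small. Indeed, (20) implies $t^{2\eta}y\in K(t,E,\rho)$, so that $(Q^Ty)_i=O(t^{p+m_i-2\eta})$ by (12). Consequently
$$\|\dot y\|=O(t^{e/2-\eta}),\qquad\|Z\|+\|\dot Ly+\dot\ell\|=O(t^{e/2+3\eta}),\qquad-\langle\dot y,L\dot y\rangle\leqslant O(t^{e+2\eta}).$$
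Since $b\geqslant0$ and $G$ is Lipschitz, we also have $t\langle r,\dot y-Z\rangle\leqslant O(t^{e+2\eta})$. All these constants are independent of the solution.

Lemma 2 now yields
$$|\mathcal E-W|\leqslant c_1t^{e+2\eta},\qquad t\,d\mathcal E\leqslant\big(\tfrac e2\mathcal E+c_1t^{e+2\eta}\big)dt .$$
Integrating the derivative of $t^{-e/2}\mathcal E$ between $s$ and $t$ gives (21). ∎

**Lemma 6.** *Every dissipative solution with initial state $(x_0,v_0)$ satisfies*
$$\|x-x_k\|+\|\dot x-\dot x_k\|=O(t^q)\qquad\text{for all }k\text{ and all }q<p_k-1 .$$

*Proof.* Take $(x_k,u_k)$ as reference pair. We have $\dot y\to0$, $y=o(t)$ and $u_k=o(1/t)$, so $W(0^+)=0$. Let $e\geqslant0$ be the supremum of the exponents $e'$ such that $W=O(t^{e'})$. It suffices to prove that $e\geqslant2p_k-2$.

Suppose the contrary, and apply Lemma 5 with this value of $e$. We have $W=O(t^{e-\eta})$, and $y=O(t^{p-\eta/2})$ by integration. Thus (20) holds for small $t$. Moreover $s^{-e/2}W(s)\to0$, both when $e>0$ and when $e=0$. Letting $s\to0$ in (21) gives $W=O(t^{e+2\eta})$, contrary to the definition of $e$. ∎

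### 5.5 A non-oscillating solution

Set $\hat\zeta=(t,\hat x,\hat x')\in\widehat{\mathcal P}^{1+2n}$. From now on, definable sets and maps have real parameters.

**Lemma 7.** *There is a real analytic solution $\bar x$ of (7) on some interval $(0,\tau)$, with initial state $(x_0,v_0)$, such that the curve $\bar\zeta=(t,\bar x,\dot{\bar x})$ has the following properties.*

1. *It is an integral curve of a definable vector field $X$.*
2. *For every definable set $D$ with $\hat\zeta\in D$, we have $\bar\zeta(t)\in D$ for all small $t$.*
3. *It generates a power field for the structure $\mathbb R_{\rm an}$.*

*Proof.* **Step 1: the formal force is a definable function of the state.** By (T2), $\hat x$ belongs to a cell $\Psi(\Omega')\subset C$ on which $\psi$ is analytic. Write $\hat x=\Psi(\hat z)$, where $\hat z$ consists of some coordinates of $\hat x$. The chain rule and (5) give
$$\hat x''=D\Psi\,\hat z''+D^2\Psi(\hat z',\hat z'),\qquad D\Psi^T\hat u=\nabla(\psi\circ\Psi)(\hat z).$$
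Multiply the equation in (16) by $D\Psi^T$. Since $D\Psi^TD\Psi$ is invertible, this expresses $\hat z''$, and hence $\hat x''$, as a definable function of $\hat\zeta$. If the cell is a point, we simply have $\hat x''=0$. In both cases, (16) gives $\hat u=V(\hat\zeta)$ for a definable map $V$. Thus $\hat\zeta'=X(\hat\zeta)$, where
$$X(t,x,v)=\Big(1,\ v,\ -\tfrac btv-G(t,x,v)-V(t,x,v)\Big).$$

**Step 2: an invariant manifold.** Choose a cell $\Phi(\Omega)$ of least dimension containing $\hat\zeta$. Let $\Pi$ be its coordinate projection, which keeps $t$, and set $\hat a=\Pi\hat\zeta$. By minimality:

$(\ast)$ every definable subset of $\Omega$ that contains $\hat a$ contains it in its interior.

The point $\hat\zeta$ satisfies the definable conditions
$$t>0,\qquad V(\zeta)\in\partial\psi(x),\qquad X(\zeta)=D\Phi(\Pi\zeta)\,\Pi X(\zeta).$$
The last one follows by differentiating $\hat\zeta=\Phi(\hat a)$. By $(\ast)$ and (T2), we can shrink the open set $\Omega$, keeping $\hat a$, so that these conditions hold on all of $\Phi(\Omega)$ and $X\circ\Phi$ is analytic. The field $X$ is then tangent to $\Phi(\Omega)$. Its integral curves there are analytic solutions of (7), and they are conservative by (5).

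**Step 3: an integral curve issued from the initial state.** Let $\zeta_k=(t,x_k,\dot x_k)$ and $a_k=\Pi\zeta_k$. In $\widehat{\mathcal P}$, we have $a_k\to\hat a$ and $\Phi(a_k)-\zeta_k\to0$. Since $\Omega$ is open, there is an integer $q\geqslant1$ such that, for all large $k$, the closed ball of center $a_k$ and radius $t^q$ lies in $\Omega$. Set $e=2q+2$ and $p=q+2$. Fix such a $k$, large enough that
$$e<2p_k-2,\qquad\operatorname{ord}\big(\Phi(a_k)-\zeta_k\big)\geqslant e+3 .$$
By (T4), the inclusion of the ball in $\Omega$ holds for all small real $t$.

For small $s>0$, consider the integral curve that starts at time $s$ from $\Phi(a_k(s))$. Relative to $(x_k,u_k)$, it satisfies $y(s)=O(s^{e+3})$ and $W(s)=O(s^{e+2})$. As long as
$$W\leqslant\tfrac12t^e,\qquad\|y\|\leqslant t^p, \tag{22}$$
Lemma 5 gives $W=O(t^{e+2\eta})$, and hence $y=O(t^{p+\eta})$, uniformly in $s$. These bounds improve (22) strictly for $t\leqslant\tau$, where $\tau>0$ is small and independent of $s$. By continuity, (22) persists up to time $\tau$ as long as the curve exists.

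By (22), the projection of the curve stays within $t^q$ of $a_k(t)$. It therefore remains in a compact subset of $\Omega$, and the curve exists on $[s,\tau]$. Let $s\to0$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to an integral curve $\bar\zeta=(t,\bar x,\dot{\bar x})$ in $\Phi(\Omega)$, defined on $(0,\tau)$ and satisfying (22). Its initial state is $(x_0,v_0)$.

**Step 4: properties 2 and 3.** Let $\hat\zeta\in D$. By $(\ast)$, there is an integer $q'$ such that, for all large $j$, the set $\Phi^{-1}(D)$ contains the ball of center $a_j$ and radius $t^{q'}$. Fix such a $j$ with $p_j>q'+1$. By Lemma 6, $\Pi\bar\zeta(t)$ lies in this ball for small $t$. This proves property 2.

Let $\gamma$ be a definable function. If $\gamma(\hat\zeta)=0$, property 2 shows that $\gamma(\bar\zeta(t))=0$ for small $t$. Otherwise, let $ct^m$ be the leading term of $\gamma(\hat\zeta)$. Property 2, applied to the sets $\{|\gamma-ct^m|\leqslant\varepsilon t^m\}$ for real $\varepsilon>0$, gives $\gamma(\bar\zeta(t))\sim ct^m$.

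Finally, by $(\ast)$ and (T2), $\gamma\circ\Phi$ is analytic on a definable open set containing $\hat a$. This set contains $\Pi\bar\zeta(t)$ for small $t$. Hence $\gamma(\bar\zeta)$ is $C^1$, and its derivative $D(\gamma\circ\Phi)(\Pi\bar\zeta)\,\Pi X(\bar\zeta)$ is a definable function of $\bar\zeta$. ∎

We do not claim that $\bar\zeta$ is definable. The following weaker statement is enough. Its proof is a Rolle-type induction, in the spirit of [16].

**Lemma 8.** *Let $\gamma(\zeta,z)$ be a definable real function, with $z\in\mathbb R^m$. There are $t_2>0$ and an integer $N_0$ with the following property. For every $z$, one can remove at most $N_0$ points from $(0,t_2)$ so that, on each remaining interval, $t\mapsto\gamma(\bar\zeta(t),z)$ is $C^1$ and is either constant or strictly monotone.*

*Proof.* Call this statement $(\mathrm M_m)$. Let $(\mathrm S_m)$ be the following statement: for every definable $D$ there is $t_2>0$ such that the sets
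$$\{t\in(0,t_2):(\bar\zeta(t),z)\in D\},\qquad z\in\mathbb R^m,$$
are unions of a uniformly bounded number of points and intervals. Lemma 7, applied to $D$ or to its complement, gives $(\mathrm S_0)$.

Assume $(\mathrm S_m)$, and decompose the space into cells on which $\gamma$ is analytic. After removing a bounded number of instants, the curve $(\bar\zeta(t),z)$ stays in one cell on each remaining interval. There $\gamma=\tilde\gamma\circ\Pi$, where $\Pi$ is the projection of the cell and $\tilde\gamma$ is analytic on an open set. The time derivative is $D\tilde\gamma\cdot\Pi(X,0)$, a definable function of $(\bar\zeta(t),z)$. Applying $(\mathrm S_m)$ to its three sign sets proves $(\mathrm M_m)$.

A cell with one more parameter $z_{m+1}$ is described by membership of $(\zeta,z)$ in a cell, and by comparisons of $z_{m+1}$ with at most two definable functions of $(\zeta,z)$. Hence $(\mathrm S_m)$ and $(\mathrm M_m)$ imply $(\mathrm S_{m+1})$. ∎

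### 5.6 End of the proof of Theorem 1

Lemma 7 provides $\bar x$. It also proves point 2 of the theorem, since the intersection of a subanalytic set with a ball is definable.

To prove point 1, take $(\bar x,V(\bar\zeta))$ as reference pair, so that $\bar r=0$. Let $\mathcal K$ be the power field generated by $\bar\zeta$. The functions $\phi$ and $\pi$ depend on $t$ definably through $\bar\zeta(t)$.

**Step 1: a correction that is uniform in the energy level.** We claim that there are $\kappa,t_2>0$ with the following property. For all $t<t_2$ and all real $E,\rho>0$, there are $L$ and $\ell$ such that
$$\|L\|\leqslant\kappa,\qquad\|\ell\|\leqslant\kappa\rho,\qquad t\pi(t,y,w)+\langle w,Ly+\ell\rangle\leqslant\kappa E \tag{23}$$
for every $y\in K(t,E,\rho)$ and every $w\in\partial\phi(t,y)$.

Let $\kappa(t,E,\rho)\in[0,+\infty]$ be the infimum of the constants for which such $L$ and $\ell$ exist, and let $\kappa^*(t)$ be its supremum over $E$ and $\rho$. Suppose that $\kappa^*$ is unbounded near $0$. The germ $\min(\kappa^*/2,1/t)$ belongs to $\mathcal K$, so it tends to infinity. Curve selection then gives positive germs $E,\rho\in\mathcal K$ along which $\kappa(t,E,\rho)\to+\infty$.

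Apply Lemma 3 to these germs, with $\lambda=1$. For small $t$, on $K(t,E,\rho)$, we obtain
$$t\pi+\langle w,(M-\mathrm{Id})y+y_c\rangle\leqslant\big(|\operatorname{ord}E|+2\big)E .$$
Since $M$ is bounded and $\|y_c\|\leqslant\rho$, this is a contradiction. The claim follows.

Choose $L$ and $\ell$ in (23) as definable functions of $(\bar\zeta(t),E,\rho)$. Apply Lemma 8 to their entries, decreasing $t_2$ if necessary. For fixed $E$ and $\rho$, these entries are $C^1$ and monotone in $t$ between at most $N_0$ exceptional instants. Therefore
$$\int\|\dot L\|\,dt\leqslant\kappa_1,\qquad\int\|\dot\ell\|\,dt\leqslant\kappa_1\rho, \tag{24}$$
where the integrals are taken over $(0,t_2)$ minus these instants. The constants $t_2$, $N_0$ and $\kappa_1$ do not depend on $E$ or $\rho$.

**Step 2: conclusion.** Let $x$ be a dissipative solution with initial state $(x_0,v_0)$. Apply Lemma 6 to both $x$ and $\bar x$. Since $V(\bar\zeta)$ is bounded by a power of $1/t$, we obtain $W=O(t^N)$ for every $N$.

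Take $W$ to be left continuous. Fix a small $\tau<t_2$, and suppose that $W$ does not vanish identically on $(0,\tau)$. For an integer $N\geqslant4$, the number
$$m_N=\sup_{0<t<\tau}t^{-2N}W(t)$$
is finite and positive. Choose $t_*\in(0,\tau)$ with $W(t_*)\geqslant\frac12m_Nt_*^{2N}$, and set
$$E=m_Nt_*^{2N},\qquad\rho=\sqrt{2E}\;t_*/N .$$
For $t\leqslant t_*$ we have $W(t)\leqslant E(t/t_*)^{2N}$, and therefore
$$\|\dot y(t)\|\leqslant\sqrt{2E}\,(t/t_*)^N,\qquad\|y(t)\|\leqslant\rho .$$
Thus $y(t)\in K(t,E,\rho)$. Lemma 2 applies with the functions $L,\ell$ of Step 1, for these fixed values of $E$ and $\rho$, and with $\beta=\kappa E$.

We integrate from $(1-N^{-1/2})t_*$ to $t_*$. All constants below are independent of $N$. On this interval,
$$t\geqslant t_*/2,\qquad\|Z\|=O(\sqrt E/N),\qquad t\|r\|=O(\sqrt E).$$
There are three kinds of contributions to the increase of $W$.

- The boundary terms $\langle\dot y,Z\rangle$ and the jumps (9), at the endpoints and at the exceptional instants, contribute at most $O(E/N)$.
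- The terms of (10) containing $\dot L$ or $\dot\ell$ contribute $O(E/N)$, by (24).
- The other terms of (10) are $O(E)$. After division by $t$ and integration, they contribute $O(E/\sqrt N)$.

It follows that
$$\frac E2\leqslant W(t_*)\leqslant E\big(1-N^{-1/2}\big)^{2N}+O\big(E/\sqrt N\big),$$
which is impossible for large $N$. Hence $W=0$ and $x=\bar x$ on $(0,\tau)$. ∎

### 5.7 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Fix an impact law. Two solutions with the same initial state agree near $t_0$ by Theorem 1. Suppose that they obey the law and agree up to a time $t_*<T$. They have the same position and incoming velocity at $t_*$, hence the same outgoing velocity. By Theorem 1, they agree beyond $t_*$. This proves uniqueness.

For existence, note first that a $C^1$ solution obeys every impact law. Indeed, its velocity $v$ lies in $T_C(x)\cap(-T_C(x))$, so it is orthogonal to $N_C(x)$. The conditions of Definition 3 then force $\mathcal I(x,v)=v$. Theorem 1 and uniqueness therefore give a maximal solution on some interval $(t_0,t_*)$.

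Suppose that $t_*<+\infty$. Since $F$ is bounded below, (3) and Grönwall's lemma show that $\dot x$ and $x$ are bounded near $t_*$. Work in the affine hull of $C$, and choose a closed ball in $C$ with center $z$ and radius $\varepsilon>0$. By (4),
$$\varepsilon|U|\leqslant c\,dt+\langle x-z,dU\rangle\qquad\text{near }t_* .$$
The integrals of the right-hand side are bounded, as an integration by parts in $\langle x-z,\ddot x\rangle$ shows. Hence $\dot x$ has bounded variation up to $t_*$, and $\dot x(t_*^-)$ exists and belongs to $-T_C(x(t_*))$. Apply the impact law at $t_*$, and then Theorem 1. By Definition 3, the concatenated curve satisfies (3) and (4). This contradicts maximality and proves the third assertion.

If $C=\mathbb R^n$, every solution obeys the law $\mathcal I(x,v)=v$. This gives the first assertion.

Suppose finally that $C$ has a nonempty interior and a $C^1$ boundary, with outward unit normal $\nu$. At a boundary point, the velocities $v^\pm$ of a conservative solution satisfy
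$$v^--v^+\in\mathbb R_+\nu,\qquad\|v^+\|=\|v^-\|,\qquad\langle v^+,\nu\rangle\leqslant0\leqslant\langle v^-,\nu\rangle .$$
These conditions force the specular reflection, which gives uniqueness. The continuation argument above, carried out among conservative solutions, gives existence. ∎

**Proof of Theorem 3.** By Theorem 1, each $t_*\in[t_0,T]$ has a punctured right neighborhood on which $x$ is analytic and stays either inside or outside $D$.

For $t_*>t_0$, the curve $s\mapsto x(t_*-s)$ is a conservative solution of (2), with friction $-\alpha(t_*-s)$ and perturbation $g(t_*-s)$. Both are analytic near $s=0$, and Theorem 1 puts no sign condition on an analytic friction. The same conclusion therefore holds on a punctured left neighborhood of $t_*$. Compactness of $[t_0,T]$ completes the proof. ∎

### 5.8 Proof of Theorem 4

Choose a closed ball $\mathcal B$ containing $x([0,T])$ in its interior. Let $c/2$ bound the norms of $\nabla f$ and of the subgradients of $h$ within distance $1$ of $\mathcal B$. Let $k(s)$ be the first index such that $ks>T$ or $x_k\notin\mathcal B$.

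Recall that $\|\operatorname{prox}_{s^2h}(z)-z\|\leqslant s^2\operatorname{dist}(0,\partial h(z))$. For small $s$, an induction on $k<k(s)$ gives
$$\|d_k\|\leqslant c,\qquad\|v_{k+1}\|\leqslant(1+s)\|v_k\|+2cs\leqslant e^{T+1}\big(\|v_0\|+2c(T+1)\big).$$
For the friction $b/t$ we also have $\|v_k\|\leqslant cks$, so that $(1-\beta_k)\|v_k\|\leqslant cbs$. In both cases, the piecewise affine interpolants of $(x_k,v_k)$ are uniformly bounded and uniformly Lipschitz up to time $k(s)s$.

Take any sequence $s\to0$. Along a subsequence, $k(s)s\to T'\in(0,T]$, and the interpolants, extended by constants, converge uniformly to a pair $(\tilde x,\tilde v)$. The step functions with values
$$d_k-\nabla f(x_k+\gamma sv_k)\in\partial h(x_{k+1})$$
are bounded, so we may assume that they converge weakly-$*$ to a function $u$. Passing to the limit in the integrated subgradient inequality gives $u\in\partial h(\tilde x)$ almost everywhere. Passing to the limit in (6) gives
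$$\dot{\tilde x}=\tilde v,\qquad\dot{\tilde v}+\alpha(t)\tilde v+\nabla f(\tilde x)+u=0\qquad\text{on }(0,T').$$

By Theorem 2, $\tilde x=x$ on this interval. Since $x(T')$ is interior to $\mathcal B$, the iterates have not left $\mathcal B$ at index $k(s)$ for small $s$. Hence $k(s)s>T$ and $T'=T$. Every sequence $s\to0$ thus has a subsequence converging to $(x,\dot x)$ on $[0,T]$, which proves the theorem. ∎
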